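# On the Need for Depth in Adapting to Low Entropic Data Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks approximate a $\beta$-Hölder function to accuracy $\epsilon$ in $L_2(\mu)$ with about $\epsilon^{-s/\beta}$ weights when $\mu$ has entropic dimension $s$. This notion of dimension allows a small fraction of the data to be spread through the ambient space $\mathbb R^d$. We ask whether one hidden layer can do as well. For ReLU networks with polynomially bounded weights, we show that it can, in all dimensions $2\le s<d$, if and only if $\beta\le3/2$. For ReLU$^k$ networks the threshold is $k+1/2$. More precisely, for all $\beta\le(d+2k+1)/2$ we determine the worst-case exponent of the required width within an additive error of $5/s$. When $d$ and then $s$ tend to infinity, shallow ReLU networks above the threshold lose a factor of $\epsilon^{-(\beta-3/2)/(2\beta)}$. The separation holds for a fixed function and distribution, and it is caused by the rare data: a shallow network cannot fit them cheaply without disturbing its values on the bulk.

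## 1 Introduction

A common explanation for the success of neural networks in high dimensions is that natural data have low intrinsic dimension. Deep ReLU networks provably exploit such structure. They approximate $\beta$-Hölder functions with roughly $\epsilon^{-s/\beta}$ weights on $s$-dimensional manifolds (Chen et al., 2019; Schmidt-Hieber, 2019) and on sets of Minkowski dimension $s$ (Nakada and Imaizumi, 2020; Nagler and Langer, 2026). These assumptions constrain the entire support, however little mass some parts of it carry. Chakraborty and Bartlett (2024) obtained the same exponent under a bound on the entropic dimension, which discounts a small amount of mass at each resolution.

For shallow networks, the theory is most complete on full-dimensional domains. Petrushev (1998), Yang and Zhou (2023) and Mao et al. (2024) showed that $O(\epsilon^{-d/\beta})$ ReLU$^k$ neurons suffice for smoothness up to $(d+2k+1)/2$. In this range, one hidden layer matches the exponent of the deep constructions above when $s=d$. It is natural to ask whether it also matches their adaptation to the data.

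The standard lower bounds do not answer this question. Counting parameters gives the exponent $s/\beta$ for shallow and deep networks alike. Counting linear pieces (Yarotsky, 2017; Safran and Shamir, 2017) gives a shallow ReLU width of $\epsilon^{-1/2}$, which separates the two only when $\beta>2s$. The separations of Eldan and Shamir (2016) and Daniely (2017) concern growing dimension. Chui et al. (1994) observed that one hidden layer is poor at localization, but the rates on the cube show that this weakness need not affect the exponent.

**Contributions.** We show when the lack of localization does affect the exponent.

- We prove that shallow ReLU$^k$ networks attain the exponent $s/\beta$ under entropic dimension $s$ whenever $\beta\le k+1/2$, and we give an explicit upper bound for larger $\beta$ (Theorem 6).
- We prove a lower bound within $5/s$ of this upper bound (Theorem 7). For every $\beta>k+1/2$, it exceeds $s/\beta$ in suitable dimensions. The threshold $k+1/2$ is therefore sharp (Corollary 8).
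- The lower bound rests on a compression result (Lemma 14). A shallow network that is small near the coordinate axes can be approximated on a well-spread measure by far fewer terms than it has neurons.

**Organization.** Section 2 fixes notation, and Section 3 recalls the entropic dimension. Section 4 states the results and the lemmas behind them, and Section 5 discusses their limits. The appendices contain the proofs.

## 2 Background

**Notations.** We fix an integer $k\ge1$ and write $\sigma(t)=\max(t,0)^k$ and $m=k+1$. The Fourier transform is $\hat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. A *kernel of order $M$* is a real smooth function $\varphi$, compactly supported in the open cube $(-1,1)^j$, with integral one and vanishing moments of orders $1,\dots,M$. We write $\varphi_h$ for its mass-preserving dilation by $h$, and use the same notation for measures. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,s,k,\beta$, on fixed auxiliary functions, and on the fixed exponents $M,A,\iota$.

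**Definition 1 (Shallow networks).** The class $\Sigma(N,B)$ consists of the functions $g(x)=\sum_i c_i\sigma(w_i\cdot x-b_i)$ with at most $N$ terms, $|w_i|=1$, and $\sum_i|c_i|(1+|b_i|)^k\le B$.

If $g\in\Sigma(N,B)$, $|v|\lesssim1$ and $0<r\lesssim1$, then $g(v+r\,\cdot)\in\Sigma(N,CB)$ by homogeneity.

**Definition 2 (Hölder functions).** The space $\mathcal H^\beta$ consists of the functions on $\mathbb R^d$ with bounded continuous derivatives up to order $\lfloor\beta\rfloor$, those of order $\lfloor\beta\rfloor$ being $(\beta-\lfloor\beta\rfloor)$-Hölder. It carries the usual norm.

**Definition 3 (Width exponent).** Let $\kappa(f,\mu)$ be the infimum of the numbers $\kappa\ge0$ with the following property. For some $A<\infty$ and all sufficiently small $\epsilon$, there is $g\in\Sigma(\epsilon^{-\kappa},\epsilon^{-A})$ with $\|f-g\|_{L_2(\mu)}\le\epsilon$.

## 3 Intrinsic Dimension and Deep Networks

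Let $\mathcal N_r(\mu,p)$ be the least number of balls of radius $r$ whose union has $\mu$-measure at least $1-p$. The next definition extends one of Dudley (1969).

**Definition 4 (Entropic dimension; Chakraborty and Bartlett, 2024).** For $a>0$,
$$\bar d_a(\mu)=\limsup_{r\downarrow0}\frac{\log\mathcal N_r(\mu,r^a)}{\log(1/r)}.$$

This is at most the upper Minkowski dimension of the support. It is unchanged if $r^a$ is replaced by $2r^a$. For Hölder functions and squared loss, the relevant index is $a=2\beta$.

**Theorem 5 (Chakraborty and Bartlett, 2024, Theorem 21).** Let $\mu$ be a probability measure on $[0,1]^d$, $f\in\mathcal H^\beta$ and $s'>\bar d_{2\beta}(\mu)$. For all small $\epsilon$, $f$ is within $\epsilon$ in $L_2(\mu)$ of a ReLU network of depth $O(\log(1/\epsilon))$ with $O(\epsilon^{-s'/\beta}\log(1/\epsilon))$ weights, each of size $O(\epsilon^{-1/\beta})$.

We study the corresponding quantity for one hidden layer,
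$$\kappa^*=\sup\{\kappa(f,\mu):\ f\in\mathcal H^\beta,\ \mu([0,1]^d)=1,\ \bar d_{2\beta}(\mu)\le s\}.$$
By rescaling, any other compact cube gives the same value.

## 4 Theoretical Analyses

### 4.1 Assumptions

**A1.** The dimensions satisfy $2\le s<d$, where $s$ need not be an integer.

**A2.** The smoothness satisfies $0<\beta\le(d+2k+1)/2$.

Assumption A2 is the range covered by the full-dimensional results cited above. Only the upper bound uses it.

### 4.2 Main Results

Put $\gamma=(k+\frac12)(1-\frac sd)$ and $\tilde\gamma=\gamma s^2/(s-1)^2$, and define
$$\kappa_+=\frac{sd}{\beta(s+d)}\cdot\frac{ms+\beta-\gamma}{ms},\qquad 
\kappa_-=\frac{sd}{\beta(s+d)}\cdot\frac{ms+\beta}{ms+\tilde\gamma}.$$

**Theorem 6 (Upper bound).** Under A1 and A2, $\kappa^*\le\max\{s/\beta,\kappa_+\}$.

**Theorem 7 (Lower bound).** Under A1, $\kappa^*\ge\max\{s/\beta,\kappa_-\}$ for every $\beta>0$.

**Corollary 8.** Assume A1 and A2.

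(a) The two bounds differ by at most $10/(ms)\le5/s$.

(b) If $\beta\le\gamma+ms^2/d$, then $\kappa^*=s/\beta$. This covers every $\beta\le k+1/2$.

(c) If $\beta>\tilde\gamma(1+s/d)+ms^2/d$, then $\kappa^*>s/\beta$.

(d) For every fixed $\beta>0$, with the inner limit taken as either $\limsup$ or $\liminf$,
$$\lim_{s\to\infty}\lim_{d\to\infty}\Big(\kappa^*-\frac s\beta\Big)=\frac{(\beta-k-\frac12)_+}{(k+1)\beta}.$$

**Comparison with known rates.** Take ReLU networks with $\beta=4$, $s=10$ and $d=1000$. The full-dimensional upper bounds and the counting lower bounds place $\kappa^*$ in $[2.5,250]$. Our results place it in $[2.72,2.79]$, while deep networks attain $2.5$ by Theorem 5.

**The role of rare data.** If the whole support has upper Minkowski dimension at most $s$, the proof of Theorem 6 also gives $\kappa(f,\mu)\le\max\{s/\beta,1/m\}$ (Appendix C.1). For $\beta\le ms$, the separation in (c) is therefore due to the mass that the entropic dimension discounts.

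### 4.3 Proof of the Main Results

#### 4.3.1 Constructing the Network

We use Maurey's sampling argument (Pisier, 1981), modified so that a prescribed subspace contributes no error. Bach (2017) gives a related guarantee for random features. Our proof follows the rounding ideas of Beck and Fiala (1981) and Pesenti and Vladu (2023).

**Lemma 9.** Let $U$ be a bounded random element of a separable Hilbert space, and let $W$ be a subspace of dimension at most $K\in\mathbb N$. For every $\varepsilon>0$, some convex combination $V$ of at most $3K+2$ values of $U$ satisfies
$$\|V-\mathbb EU\|^2\le\tfrac2K\,\mathbb E\operatorname{dist}(U,W)^2+\varepsilon.$$

We apply this to localized ridge splines whose kinks have been rounded off with $O(R)$ neurons each.

**Lemma 10.** Let $\mu$ be a probability measure on $[0,1]^d$, let $0<\rho\le H\le h\le1$ and $n,K,R,T\ge1$, and fix an integer $M\ge m$. Let $F\in C_c^\infty(\mathbb R^d)$ have support of volume $O(nh^d)$ and satisfy $\|\partial^\ell F\|_\infty\le C_\ell h^{-|\ell|}$ for all $\ell$. Let the Borel set $S$ be covered by $K$ balls of radius $\rho$. Suppose that $H=h$ or $K\ge H^{-d}$. Then some $g\in\Sigma(CKRT^{2d},Cnh^{-m})$ satisfies
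$$\|F-g\|_{L_2(\mu)}^2\lesssim\frac nK\Big[\Big(\frac\rho h\Big)^{2m-1}R^{-2m}+\Big(\frac Hh\Big)^{2m-1}\mu(S^c)\Big]+nT^{-2M}.$$

#### 4.3.2 Constructing the Hard Distribution

The hard distribution has a bulk, on which the target vanishes, and a rare part, on which the target has $n$ arbitrary signs. The bulk consists of small copies of an $s$-dimensional measure that controls the Lebesgue norm of every shallow network.

**Lemma 11.** Assume A1. Let $N,T\ge2$ with $T\ge C\log^4(NT)$, and put $\varrho=(NT^{d+1})^{-1/(s-1)}$ and $L=\lfloor\varrho^{-s}\rfloor$. There is a probability measure $\mu_0$ on $[-7,7]^d$ with the following properties.

(a) For $r\le1$, its support is covered by $O(L^{1-s/d}r^{-s})$ balls of radius $r$.

(b) For every $M$ and every $g\in\Sigma(N,B)$, $\ \|g\|_{L_2([-1,1]^d)}\lesssim\|g\|_{L_2(\mu_0)}+BT^{-M}$.

The rare part must not concentrate near any hyperplane.

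**Lemma 12.** Let $d\ge2$ and $n=q^d$, with $q$ a large integer. There are points $x_1,\dots,x_n\in[1,2]^d$, pairwise at least $1/(2q)$ apart in $\ell_\infty$, and a probability measure $\mu^{\rm rare}$ on $[1,3]^d$ with the following properties.

(a) Each cluster $x_i+[0,3/n]^d$ has mass $1/n$.

(b) For $r\le1$, the support is covered by $O(\max\{n,r^{-2}\})$ balls of radius $r$.

(c) If $|w|=1$, $l\in\mathbb N$ and $r\ge n^{-l}$, then $\mu^{\rm rare}\{|w\cdot x-b|\le r\}\le2r(C\log n)^l$.

#### 4.3.3 Compressing a Network That Is Small on the Bulk

Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and identify the hyperplane $t=a\cdot y+b$ with the point $p=(a,b)$. A network then corresponds to a signed measure $\alpha$ on these points. As in limited-angle tomography (Quinto, 1993), its values on a box reveal only a cone of frequencies of $\alpha$. The next lemma shows that this cone suffices wherever $\alpha$ has few atoms.

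**Lemma 13.** Let $\alpha$ be a real measure on $\mathbb R^d$, supported on at most $N$ points and of total variation at most $B$. Let $g$ be continuous, and suppose that $g(y,t)-\int\sigma(t-a\cdot y-b)\,d\alpha(a,b)$ is, for each $y$, a polynomial of degree at most $k$ in $t$. Fix a constant $C_0\ge1$ and a kernel $\Phi$ on $\mathbb R^d$. Put
$$Z=[-C_0,C_0]^d,\qquad C_1=d(C_0+1),\qquad\mathcal B=[-1,1]^{d-1}\times[-C_1,C_1].$$
For $0<\rho\le1$, let $N(z)$ count the atoms of $\alpha$ in $z+[-\rho,\rho]^d$, and let $u(z)=\int\Phi_\rho(p-z)\,d\alpha(p)$. Then, for all $R,T\ge1$ and every $M$,
$$\int_{\{z\in Z:\,N(z)\le R\}}|u(z)|\,dz\lesssim T^{m+1/2}\Big(\frac R\rho\Big)^{m-1/2}\sqrt N\,\Big(\|g\|_{L_2(\mathcal B)}+\sqrt N\,BT^{-M}\Big).$$

We apply this along each coordinate axis, with a constant $C_0=C_0(d)$ chosen in Appendix B.4. Define
$$\mathcal T_i=\{x:|x_i|\le C_1,\ |x_j|\le\lambda\text{ for }j\ne i\},\qquad\|g\|_\lambda^2=\lambda^{1-d}\sum_{i=1}^d\int_{\mathcal T_i}g^2.$$

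**Lemma 14 (Compression).** Fix $A,\iota>0$. Let $n$ and $\mu^{\rm rare}$ be as in Lemma 12. Let $T=n^\iota$ and $n^{-A}\le\lambda\le1$, and let $K\in\mathbb N$ satisfy $K\le N\le n^A$. There is a set $\mathcal D$ of $n^{O(1)}$ functions such that, for every $g\in\Sigma(N,n^A)$, some linear combination $\bar g$ of $O(K\log n)$ members of $\mathcal D$ satisfies
$$\|g-\bar g\|_{L_2(\mu^{\rm rare})}\lesssim T^{2m+1}\lambda^{-(m-1/2)}(N/K)^m\|g\|_\lambda+n^{-1}.$$

When $K$ is polynomially smaller than $n$, such combinations cannot realize all sign patterns on the clusters. This allows a counting argument even though the network has many more than $n$ neurons.

## 5 Discussions and Conclusion

One hidden ReLU layer adapts to the entropic dimension for smoothness up to $3/2$, and in general no further. Beyond this threshold, a small amount of high-dimensional data creates a polynomial advantage for depth.

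Two limitations remain. First, the lower bound allows weights of any polynomial size, but not unrestricted weights. Second, in the regime where depth helps, the exponent for fixed $s$ is determined only within $5/s$. We do not know whether either bound is exact there.

## Appendices

## A Proofs from Section 4.3.1

### A.1 Proof of Lemma 9

By the law of large numbers, we can choose values $u_1,\dots,u_I$ of $U$, with $I\ge K$, whose mean $\bar u$ and mean squared distance to $W$ are arbitrarily close to the corresponding expectations. Let $P$ be the projection onto $W$. Put $v_i=u_i-Pu_i$ and $e_i=\|v_i\|^2+\varepsilon/4$. Minimize
$$\Xi(z)=\Big\|\sum_i(z_i-1/I)v_i\Big\|^2+2\sum_iz_i(1/K-z_i)e_i$$
over $z\in[0,1/K]^I$, subject to $\sum z_i=1$ and $\sum z_iPu_i=P\bar u$. The uniform vector is feasible, so a minimizer satisfies
$$\Big\|\sum_iz_iu_i-\bar u\Big\|^2\le\Xi(z)\le\frac2{KI}\sum_ie_i.$$

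It remains to bound its support. Let $J=\{i:0<z_i<1/K\}$. The vectors $y\in\mathbb R^J$ that preserve the linear constraints form a space of dimension at least $|J|-K-1$. On this space, minimality gives $\|\sum y_iv_i\|^2\ge2\sum y_i^2e_i$. The Gram matrix of $(v_i/\sqrt{e_i})_{i\in J}$ thus has at least $|J|-K-1$ eigenvalues that are at least $2$. Its trace is at most $|J|$, so $|J|\le2K+2$. At most $K$ other coordinates are nonzero. ∎

### A.2 Proof of Lemma 10

Dilate space by $1/h$, and write $\rho,H$ for $\rho/h,H/h$. Every fixed $L_2$-Sobolev norm of $F$ is now $O(\sqrt n)$, and $\mu$ is supported on $[0,1/h]^d$.

**Ridge representation.** We use Radon inversion, as do Ongie et al. (2020) and Mao et al. (2024):
$$F(x)=\int_{\mathbb S^{d-1}}G_w(w\cdot x)\,dw,\qquad G_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat F(\tau w)|\tau|^{d-1}e^{i\tau t}d\tau.$$
Plancherel's theorem and Cauchy–Schwarz give
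$$\int\sum_{j\le m}\|G_w^{(j)}\|_2^2\,dw\lesssim n,\qquad\int\|G_w^{(M)}\|_\infty\,dw\lesssim\sqrt n.\tag{1}$$

Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $j/k$. For $|u|\le1$, put
$$\phi_u(v)=\sigma(v-u)-\sum_{j=0}^k\ell_j(u)\sigma(v-j/k).$$
Interpolation is exact for $u\mapsto(v-u)^k$, so $\phi_u$ is supported in $[-1,1]$ and bounded. Every $\psi\in C_c^\infty(-1,1)$ equals $\frac1{k!}\int\psi^{(m)}(u)\phi_u\,du$, by Taylor's formula and because $\int\psi^{(m)}\ell_j=0$.

Apply this to $\psi(v)=\chi(v)G_w(c+v)$, where $\chi$ is a fixed kernel, and integrate over $c$. With $\theta=(w,c,u)$, we obtain
$$G_w(t)=\iint a(\theta)\phi_u(t-c)\,du\,dc,\qquad\int a(\theta)^2d\theta\lesssim n.$$

**Rounding the kinks.** Let $\varphi$ be a univariate kernel of order $M$. Split $[-1,1]$ into $\lceil R\rceil$ equal intervals. On each, replace $\varphi(t)dt$ by the measure on $M+1$ equally spaced nodes that has the same moments up to order $M$. The resulting measure $\nu$ has $O(R)$ atoms, each of size $O(1/R)$. Only an interval containing $t$ can contribute to $\sigma*(\nu-\varphi)(t)$, so
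$$|\sigma*(\nu-\varphi)|\lesssim R^{-m}\mathbf 1_{[-1,1]}.\tag{2}$$

Put $r=\rho/T$ and $g_\theta(x)=(\phi_u*\nu_r)(w\cdot x-c)$. This is a network with $O(R)$ neurons. By (1) and the moments of $\nu$,
$$\int a(\theta)g_\theta(x)\,d\theta=\int(G_w*\nu_r)(w\cdot x)\,dw=F(x)+O(\sqrt n\,T^{-M}).\tag{3}$$
For $x$ in the support of $\mu$, we may restrict $\theta$ to $\Theta=\{|c|\le\sqrt d/h+2\}$, which has measure $O(1/h)$.

**The subspace.** Partition $S$ into $O(KT^{2d})$ pieces of diameter at most $r/T$. If $H<1$, also partition the rest of the cube into $O(K)$ pieces of diameter at most $H$. Let $W\subset L_2(\mu)$ consist of the functions that are polynomials of degree at most $M$ on each piece and zero elsewhere.

The function $g_\theta$ is a combination, with bounded coefficients, of $m+1$ terms $(\sigma*\nu_r)(w\cdot x-b)$. In each term, $b-c$ does not depend on $c$. We approximate as follows.

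- On a piece of $S$, replace each term by a degree-$M$ Taylor polynomial of $(\sigma*\varphi_r)(w\cdot x-b)$. The derivative of order $M+1$ of $\sigma*\varphi_r$ is $O(r^{k-M-1})$ and is supported in $[-r,r]$. With (2), the error is $O(r^k(R^{-m}+T^{-M}))\mathbf 1\{|w\cdot x-b|\le2r\}$.
- Off $S$, if $H<1$, replace each term by $(w\cdot x-b)^k$ or by $0$, according to the sign of $w\cdot x-b$ at one point of the piece. The error is $O(H^k)\mathbf 1\{|w\cdot x-b|\le H\}$.
- Off $S$, if $H=1$, replace $g_\theta$ by $0$. The error is $O(1)\mathbf 1\{|w\cdot x-c|\le2\}$.

Squaring and integrating, first over $c$, gives
$$\int_\Theta\operatorname{dist}(g_\theta,W)^2d\theta\lesssim\rho^{2m-1}R^{-2m}+H^{2m-1}\mu(S^c)+T^{-2M}.\tag{4}$$

**Sampling.** Draw $\theta$ from the density $p$ on $\Theta$ proportional to $a^2+1/|\Theta|$, and set $U=(a/p)g_\theta$. Then $a^2/p\lesssim n$ and $|a/p|\lesssim nh^{-1/2}$. In particular, $\mathbb E\operatorname{dist}(U,W)^2$ is at most $O(n)$ times (4). Apply Lemma 9 with $\max\{\lceil K\rceil,\dim W\}$ in place of $K$. Together with (3), this gives the stated error and width. Undoing the dilation multiplies the coefficients by $h^{-k}$ and makes all biases $O(1)$. ∎

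## B Proofs from Sections 4.3.2 and 4.3.3

### B.1 Proof of Lemma 11

We have $L\ge NT^{d+1}/(2\varrho)$. By Lemma 16 and the assumption on $T$, there are $v_1,\dots,v_L\in[-\pi,\pi]^d$ such that
$$\int_{[-\pi,\pi]^d}|P|^2\lesssim\frac1L\sum_l|P(v_l)|^2\tag{5}$$
for every trigonometric polynomial $P$ with $O(NT^d/\varrho)$ frequencies lying in a ball of radius $2T/\varrho$. The center of the ball is arbitrary, since multiplication by a character preserves $|P|$.

Let $\mu_0$ be the law of $\sum_{j\ge0}\varrho^jv_{I_j}$, where the indices $I_j$ are independent and uniform. Note that $\varrho\le1/T\le1/2$.

**Proof of (a).** Write $r=\varrho^ju$ with $\varrho<u\le1$. The support consists of $L^j\le\varrho^{-js}$ copies of itself scaled by $\varrho^j$. Each copy is covered by $O(\min\{L,u^{-d}\})$ balls of radius $r$. Since $\min\{L,u^{-d}\}\le L^{1-s/d}u^{-s}$, the claim follows.

**Proof of (b).** Let $Q=[-1,1]^d$. We first show that
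$$\|g\|_{L_2(Q)}^2\lesssim\frac1L\sum_l\|g(v_l+\varrho\,\cdot)\|_{L_2(Q)}^2+B^2T^{-2M}.\tag{6}$$
Take a real $\chi\in C_c^\infty((-1,1)^d)$ with $\|\chi\|_2=1$. Take $\chi_1\in C_c^\infty((-\pi,\pi)^d)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $2Q$. Define
$$F_\xi(x)=\chi_1(x)\int g(x+\varrho v)\chi(v)e^{-i\xi\cdot v}dv.$$

On the bounded region involved, we can write $g(x)=\sum_i\int\psi_i(\tau)e^{i\tau w_i\cdot x}d\tau$ with $\sum_i\|\psi_i\|_1\lesssim B$. Indeed, a smooth cutoff makes each neuron's profile compactly supported and Lipschitz, and Cauchy–Schwarz then bounds the $L_1$ norm of its Fourier transform. The Fourier coefficient of $F_\xi$ at $\ell\in\mathbb Z^d$ is therefore
$$(2\pi)^{-d}\sum_i\int\psi_i(\tau)\,\hat\chi(\xi-\varrho\tau w_i)\,\hat\chi_1(\ell-\tau w_i)\,d\tau.$$

Let $S_\xi$ be the set of $\ell$ such that, for some $i$ and $\tau$, both $|\xi-\varrho\tau w_i|\le T$ and $|\ell-\tau w_i|\le T$. It lies in the $T$-neighborhood of at most $N$ segments of length at most $2T/\varrho$. Hence it has $O(NT^d/\varrho)$ elements, all within $2T/\varrho$ of $\xi/\varrho$.

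Let $e(\xi)$ be the sum of the absolute values of the coefficients outside $S_\xi$. The rapid decay of $\hat\chi_1$ gives
$$e(\xi)\lesssim\sum_i\int|\psi_i(\tau)|\,|\hat\chi(\xi-\varrho\tau w_i)|\big(\mathbf 1\{|\xi-\varrho\tau w_i|>T\}+T^{-M}\big)d\tau.$$
By Minkowski's inequality and the rapid decay of $\hat\chi$, $\|e\|_{L_2(d\xi)}\lesssim BT^{-M}$. Applying (5) to the part of $F_\xi$ with frequencies in $S_\xi$ gives
$$\int|F_\xi|^2\lesssim\frac1L\sum_l|F_\xi(v_l)|^2+e(\xi)^2.$$
Now integrate over $\xi$. Since $\int|F_\xi(x)|^2d\xi=(2\pi)^d\chi_1(x)^2\int g(x+\varrho v)^2\chi(v)^2dv$, we obtain (6).

Iterate (6) $M$ times. This bounds $\|g\|^2_{L_2(Q)}$ by a constant times $\mathbb E\|g(X+\varrho^M\cdot)\|^2_{L_2(Q)}+B^2T^{-2M}$, where $X=\sum_{j<M}\varrho^jv_{I_j}$. Finally, $g$ is $O(B)$-Lipschitz on bounded sets and $\varrho^M\le T^{-M}$, which proves (b). ∎

### B.2 Proof of Lemma 12

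Divide $[1,2]^d$ into $n$ equal cubes. Choose the $x_i$ independently, with $x_i$ uniform in the concentric cube of half the side inside the $i$-th one.

A fixed slab of width $O(1/n)$ contains $O(1)$ of these points in expectation. Within $[1,2]^d$, every slab of half-width $(1+3\sqrt d)/n$ lies in one of $n^{O(1)}$ fixed slabs of twice that width. By Chernoff's inequality and a union bound, we can fix the points so that every such slab contains at most $C\log n$ of them.

Let $\mu^{\rm rare}$ be the law of $\sum_{j\ge0}n^{-j}x_{I_j}$, with independent uniform indices. Part (a) is immediate. If $n^{-l}\le r\le n^{1-l}$, then $O(n^l)$ balls of radius $r$ cover the support. For $l\ge2$ we have $n^l\le r^{-2}$, which proves (b).

Let $\omega(r)$ be the supremum of the masses of slabs of half-width $r$. For $r\le1/n$, such a slab meets at most $C\log n$ clusters, so $\omega(r)\le(C\log n/n)\,\omega(nr)$. Hence $\omega(n^{-l})\le(C\log n/n)^l$. Covering a wider slab by $\lceil rn^l\rceil$ of these proves (c). ∎

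### B.3 Proof of Lemma 13

Let $d\alpha_z(p)=\Phi((p-z)/\rho)\,d\alpha(p)$ and $\Lambda=T/\rho$. Write $\xi=(\xi',\xi_d)$, and let $\Gamma=\{\xi:\|\xi'\|_\infty\le\xi_d/2,\ \xi_d\ge\Lambda\}$. Define
$$\mathcal E(z)=\int_\Gamma|\hat\alpha_z(\xi)|^2\xi_d^{-(2m+d-1)}d\xi=\int_{\|y\|_\infty\le1/2}\int_\Lambda^\infty|\hat\alpha_z(\tau y,\tau)|^2\tau^{-2m}d\tau\,dy.$$
We will use the bound $\rho^{-d}\int N(z)\,dz\le2^dN$ twice.

**Step 1: the box controls $\mathcal E$.** We claim that
$$\rho^{-d}\int_Z\mathcal E(z)\,dz\lesssim\|g\|_{L_2(\mathcal B)}^2+NB^2T^{-2M}.\tag{7}$$
Let $G=g\mathbf 1_{\mathcal B}$, and let $\hat G(y,\tau)$ be its Fourier transform in $t$. On the double cone $\mathcal C=\{\|\zeta'\|_\infty\le|\zeta_d|\}$, define
$$\mathsf G(\tau y,\tau)=(i\tau)^m\hat G(y,\tau)/k!,\qquad\mathsf e(\zeta)=\operatorname{sign}(\zeta_d)^{d-1}.$$
Set both to zero outside $\mathcal C$. The substitution $\zeta=(\tau y,\tau)$ has Jacobian $|\tau|^{d-1}$, so
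$$\int|\mathsf G(\zeta)|^2|\zeta_d|^{-(2m+d-1)}d\zeta\lesssim\|g\|_{L_2(\mathcal B)}^2.\tag{8}$$

Let $\Psi\in C_c^\infty((-C_0-1,C_0+1)^d)$ and $\|y\|_\infty\le1$. The function $\Psi_y(t)=\int\Psi(a,t-a\cdot y)\,da$ is supported in $(-C_1,C_1)$ and has Fourier transform $\hat\Psi(\tau y,\tau)$. On this interval, the distribution $\partial_t^mG(y,\cdot)/k!$ equals the image of $\alpha$ under $(a,b)\mapsto a\cdot y+b$. Testing both against $\Psi_y^{(d-1)}$ gives
$$\int(\hat\alpha-\mathsf G)(\tau y,\tau)\,\hat\Psi(-\tau y,-\tau)\,\tau^{d-1}d\tau=0.$$
Integrating over $y$ yields $\int\mathsf e\,(\hat\alpha-\mathsf G)\,\hat\Psi(-\zeta)\,d\zeta=0$. By Fourier inversion,
$$(2\pi)^d\int\Psi\,d\alpha=\int\mathsf e\,\mathsf G\,\hat\Psi(-\zeta)\,d\zeta+\int(1-\mathsf e)\,\hat\alpha\,\hat\Psi(-\zeta)\,d\zeta.\tag{9}$$

For $z\in Z$ and $\xi\in\Gamma$, take $\Psi(p)=\Phi((p-z)/\rho)e^{-i\xi\cdot p}$. The left side of (9) is then $(2\pi)^d\hat\alpha_z(\xi)$, and
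$$\hat\Psi(-\zeta)=\rho^de^{-i(\xi-\zeta)\cdot z}\hat\Phi(\rho(\xi-\zeta)).$$
Since $\mathsf e(\zeta)=1$ whenever $\|\zeta-\xi\|_\infty\le\Lambda/4$, the last term of (9) is $O(BT^{-M})$. We need to integrate only over $\{N(z)\ge1\}$, because $\mathcal E$ vanishes elsewhere. Also $\int_\Gamma\xi_d^{-(2m+d-1)}d\xi\lesssim1$. This term therefore contributes $O(NB^2T^{-2M})$ to (7).

Call the other term $I(z,\xi)$. Plancherel's theorem in $z$ gives
$$\rho^{-d}\int_{\mathbb R^d}|I(z,\xi)|^2dz=(2\pi)^d\int|\mathsf G(\zeta)|^2\rho^d|\hat\Phi(\rho(\xi-\zeta))|^2d\zeta.$$
On $\Gamma$ we have $|\zeta_d|\le\xi_d(1+\rho|\xi-\zeta|)$, and hence
$$\int_\Gamma\rho^d|\hat\Phi(\rho(\xi-\zeta))|^2\xi_d^{-(2m+d-1)}d\xi\lesssim|\zeta_d|^{-(2m+d-1)}.$$
Together with (8), this proves (7).

**Step 2: $\mathcal E$ controls the local mass.** We claim that
$$|\alpha_z(\mathbb R^d)|\lesssim\rho\Lambda^{m+1/2}N(z)^m\mathcal E(z)^{1/2}+\|\alpha_z\|_{\rm TV}T^{-M}.\tag{10}$$
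We may assume $N(z)\ge1$. Choose $y$ for which the inner integral in the definition of $\mathcal E(z)$ is at most $\mathcal E(z)$. Let $\nu$ be the image of $\alpha_z$ under $(a,b)\mapsto a\cdot y+b$. It has at most $N(z)$ atoms, lying in an interval of length $O(\rho)$.

Take an even Schwartz function $\varphi$ with $\mathbf 1_{[-1,1]}\le\hat\varphi\le\mathbf 1_{[-2,2]}$, and put $v=\nu*\varphi_{1/\Lambda}$. Since $\int v=\nu(\mathbb R)$ and $\varphi$ decays rapidly,
$$|\nu(\mathbb R)|\lesssim\rho\|v\|_\infty+\|\alpha_z\|_{\rm TV}T^{-M}.$$
Define $S$ by $\hat S(\tau)=(1-\hat\varphi(\tau/\Lambda))\hat\nu(\tau)/(i\tau)^m$. Then $S^{(m)}=\nu-v$. Because $\nu$ is real, $\|S\|_2^2\lesssim\mathcal E(z)$.

Bernstein's inequality gives $\|v'\|_\infty\le2\Lambda\|v\|_\infty$. So, unless $v=0$, there is an interval of length $1/(2\Lambda)$ on which $v$ has constant sign and $|v|\ge\|v\|_\infty/2$. Divide it into $2N(z)$ open intervals of length $l=1/(4\Lambda N(z))$. At least $N(z)$ of them contain no atom.

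On each such interval $J$ we have $S^{(m)}=-v$. Testing against a nonnegative smooth bump on $J$ gives $l\|v\|_\infty\lesssim l^{1/2-m}\|S\|_{L_2(J)}$. Summing the squares yields $\|v\|_\infty^2\lesssim\Lambda^{2m+1}N(z)^{2m}\|S\|_2^2$, which proves (10).

**Step 3: conclusion.** We have $u(z)=\rho^{-d}\alpha_z(\mathbb R^d)$, and
$$\rho^{-d}\int\|\alpha_z\|_{\rm TV}\,dz\lesssim B,\qquad\rho^{-d}\int_{N(z)\le R}N(z)^{2m}dz\lesssim R^{2m-1}N.$$
Integrating (10), and applying Cauchy–Schwarz and (7), completes the proof. ∎

### B.4 Proof of Lemma 14

Write $B=n^A$ and $R=N/K$. The integer $M$ is chosen at the end.

**Coordinates.** For each $i\le d$, write $t=x_i$ and let $y$ collect the other coordinates. The identity $\sigma(-v)=(-1)^k(v^k-\sigma(v))$ shows that a neuron $c\,\sigma(w\cdot x-b_0)$ with $w_i\ne0$ equals $\pm c|w_i|^k\sigma(t-a\cdot y-b)$ plus a polynomial of degree at most $k$. Here $a=-w_{-i}/w_i$ and $b=b_0/w_i$. Let $\alpha_i$ place the mass $\pm c|w_i|^k$ at $(a,b)$, for each such neuron. The other neurons are constant in $t$. Thus $g$ and $\alpha_i$ satisfy the hypothesis of Lemma 13.

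Take a smooth even partition of unity on the sphere whose $i$-th member is supported in $\{|w_i|\ge1/(2\sqrt d)\}$. This member is a smooth, compactly supported function of $a$. Multiply it by a smooth cutoff in $b$ that equals one on all those hyperplanes that meet $[0,3]^d$. We obtain functions $\chi_i(a,b)$ supported in a cube $[-C_0,C_0]^d$, and this fixes $C_0$. On $[0,3]^d$,
$$g=P+\sum_{i=1}^d\int\chi_i(p)\,\sigma(t-a\cdot y-b)\,d\alpha_i(p),$$
where $P$ is a polynomial of degree at most $k$.

**Scales.** Let $\varphi$ be a univariate kernel of order $k$. Put $\psi^1=\sigma*\varphi$, and put $\psi^h=\sigma*\varphi_h-\sigma*\varphi_{2h}$ for dyadic $h<1$. In the latter case, $\psi^h=h^k\psi(\cdot/h)$ for a fixed smooth $\psi$ supported in $[-2,2]$. Replacing $\sigma$ by $\sum_{h\ge n^{-A-1}}\psi^h$ changes $g$ by $O(1/n)$.

There are now $O(\log n)$ pairs $(i,h)$. Fix one, and write $V_z(x)=\psi^h(t-a\cdot y-b)$ for $z=(a,b)$. For bounded $z$ and $x\in[0,3]^d$, we have $|\partial_z^\ell V_z(x)|\lesssim h^{-|\ell|}$. Lemma 12(c) gives
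$$\|V_z\|_{L_2(\mu^{\rm rare})}\le h^{m-1/2}(\log n)^{O(1)}.\tag{11}$$

Let $\mathcal D$ contain the monomials of degree at most $k$. For each $(i,h)$, add the functions $\partial_z^\ell V_z$ with $|\ell|\le M$ and $z\in(h/T)\mathbb Z^d\cap[-C_0,C_0]^d$. Then $|\mathcal D|=n^{O(1)}$. Taylor's theorem gives the following fact.

$(*)$ If a subset of $[-C_0,C_0]^d$ has diameter $O(h/T)$, then all $V_z$ with $z$ in this subset are within $O(T^{-M})$, uniformly on $[0,3]^d$, of the span of the same $O(1)$ members of $\mathcal D$.

**Smoothing the coefficients.** Let $\Phi$ be a kernel of order $M$ on $\mathbb R^d$. Let $\Phi^*$ be its mass-preserving dilation by $h/T$ in $a$ and by $\lambda h/T$ in $b$. Put $u(z)=\int\Phi^*(p-z)\,d\alpha_i(p)$. Then $\|u\|_1\lesssim B$, and the vanishing moments give
$$\int\chi_i(p)V_p\,d\alpha_i(p)=\int\chi_i(z)V_z\,u(z)\,dz+O(BT^{-M}).$$
Call $z\in[-C_0,C_0]^d$ *heavy* if the box centered at $z$, with half-sides $h/T$ in $a$ and $\lambda h/T$ in $b$, contains more than $R$ atoms of $\alpha_i$. Otherwise call it *light*.

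**Heavy points.** A maximal disjoint family of boxes centered at heavy points has at most $N/R=K$ members, and the doubled boxes cover all heavy points. By $(*)$, the integral over the heavy points is within $O(BT^{-M})$ of a combination of $O(K)$ members of $\mathcal D$.

**Light points.** Apply Lemma 13 to $g(\lambda y,t)$ with $\rho=\lambda h/T$. Its coefficient measure is the image of $\alpha_i$ under $(a,b)\mapsto(\lambda a,b)$. This change of variables turns our boxes into cubes and preserves the $L_1$ norm of the smoothed measure. Therefore
$$\int_{\rm light}|u|\lesssim T^{2m}\Big(\frac R{\lambda h}\Big)^{m-1/2}\sqrt N\,\big(\|g\|_\lambda+\sqrt N\,BT^{-M}\big).$$

Approximate the integral over the light points by $K$ independent samples from the density proportional to $|\chi_iu|$ there. For some outcome, the error in $L_2(\mu^{\rm rare})$ is at most $K^{-1/2}\sup_z\|V_z\|\int_{\rm light}|u|$. By (11), this is at most
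$$(\log n)^{O(1)}\,T^{2m}\lambda^{-(m-1/2)}R^m\big(\|g\|_\lambda+\sqrt N\,BT^{-M}\big).$$
Apply $(*)$ to each sampled function, at a total cost of $O(BT^{-M})$.

Finally, sum over $(i,h)$. One factor of $T$ absorbs the logarithms. For $M$ large in terms of $A,\iota,k$, the terms containing $T^{-M}$ add up to $O(1/n)$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 6

Fix $f$ and $\mu$, on which the constants in this proof may depend. The claimed bound is continuous in $s$, so we may increase $s$ slightly. Then, for every $r\le1$, there is a set $S_r$ that is covered by $Cr^{-s}$ balls of radius $r$ and satisfies $\mu(S_r^c)\le r^{2\beta}$.

Let $\varphi$ be a kernel of order $\lceil\beta\rceil$ on $\mathbb R^d$. Put $f_1=f*\varphi$, and put $f_h=f*\varphi_h-f*\varphi_{2h}$ for dyadic $h<1$. For small $\delta_0>0$, Taylor's theorem gives
$$\|\partial^\ell f_h\|_\infty\le C_\ell h^{\beta-|\ell|},\qquad\Big\|f-\sum_{h\ge\delta_0}f_h\Big\|_\infty\lesssim\delta_0^\beta.$$
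Set $T=\delta_0^{-\iota}$ and $h_*=\delta_0^{s/(s+d)}$. For each $h\ge\delta_0$, define
$$H=\min\{h,h_*\},\qquad\delta=\delta_0/H,\qquad\rho=\min\{H,\delta\},$$
$$S=S_\rho,\qquad K=C\rho^{-s},\qquad R^m=\max\{1,\delta^{-\beta}(\rho/H)^{m-1/2}\}.$$

We apply Lemma 10 to $F=h^{-\beta}\zeta f_h$, where $\zeta$ is a smooth cutoff at scale $h$.

- If $h\le h_*$, take $\zeta=1$ on $S$, supported in the $h$-neighborhood of $S$, and take $n=K$. The cutoff changes $f_h$ by $O(h^\beta\rho^\beta)=O(\delta_0^\beta)$ in $L_2(\mu)$.
- If $h>h_*$, take $\zeta=1$ on $[0,1]^d$ and $n=h^{-d}$. Here $\rho=\delta$ and $K=CH^{-d}$, so the lemma applies.

In both cases $n/K\lesssim(H/h)^d$. For $M$ large, the squared error in approximating $f_h$ is therefore at most a constant times
$$h^{2\beta}(H/h)^{d+2m-1}\delta^{2\beta}+\delta_0^{2\beta}\le2\delta_0^{2\beta},$$
where we used A2.

It remains to count neurons. We have $KR\lesssim\delta_0^{-s}+\mathcal W(H)$, where
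$$\mathcal W(H)=\rho^{-s}\delta^{-\beta/m}(\rho/H)^{1-1/(2m)}.$$
On $[\delta_0,\sqrt{\delta_0}]$, $\mathcal W$ is proportional to a power of $H$. On $[\sqrt{\delta_0},h_*]$, it is proportional to $H^{s-2+(\beta+1)/m}$, which increases by A1. Its maximum is thus one of
$$\mathcal W(\delta_0)=\delta_0^{-s},\qquad\mathcal W(h_*)=\delta_0^{-\frac d{s+d}\left(s+\frac{\beta-\gamma}m\right)}=\delta_0^{-\beta\kappa_+}.$$
Summing over $h$ gives error $O(\delta_0^\beta\log(1/\delta_0))$, with polynomially bounded weights and width $O(\delta_0^{-\max\{s,\beta\kappa_+\}-2d\iota}\log(1/\delta_0))$. Let $\iota\downarrow0$. ∎

If the support has upper Minkowski dimension less than $s$, we can instead take $S$ to be the support, $\rho=H=h$, $n=K\asymp h^{-s}$ and $R=(h/\delta_0)^{\beta/m}$ at every scale. Then $KR\lesssim\delta_0^{-\max\{s,\beta/m\}}$. This proves the comparison made in Section 4.2.

### C.2 Proof of Theorem 7

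We first treat the case $\kappa_->s/\beta$. Fix $\theta$ with $1<\theta<(ms+\beta)/(ms+\tilde\gamma)$. Then fix $\iota\in(0,1)$ so small that
$$\theta(m+\tilde\gamma/s)-m-\beta/s+\iota\big(3m+1+(d+1)\tilde\gamma/s\big)<0.\tag{12}$$

**The measure at one scale.** For large $n=q^d$, put $N=n^\theta$, $T=n^\iota$ and $\eta=n^{-\beta/s}$. Take $L$ and $\mu_0$ from Lemma 11, and let $\lambda=L^{-(1-s/d)/(s-1)}$. Then
$$\lambda^{-(m-1/2)}\le(NT^{d+1})^{\tilde\gamma/s}.\tag{13}$$
Let $\mu^{\rm bulk}$ be the uniform mixture of the images of $\mu_0$ under $x\mapsto\lambda je_i+\lambda x$, over $i\le d$ and integers $|j|\le C_1/\lambda$. Here the $e_i$ are the coordinate vectors. Define
$$\mu_n=(1-\eta^2)\mu^{\rm bulk}+\eta^2\mu^{\rm rare}.$$

For $\lambda\le r\le1$, the bulk is covered by $O(1/r)$ balls of radius $r$. For $r<\lambda$, Lemma 11(a) shows that $O(\lambda^{s-1}L^{1-s/d}r^{-s})=O(r^{-s})$ balls suffice. If $r\ge n^{-1/s}$, the rare part has mass at most $r^{2\beta}$. Otherwise, Lemma 12(b) covers it by $O(r^{-s})$ balls. Hence, uniformly in $n$,
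$$\mathcal N_r(\mu_n,r^{2\beta})\lesssim r^{-s}\qquad(0<r\le1).\tag{14}$$

**The targets.** Let $\zeta\in C_c^\infty((-\frac14,\frac14)^d)$ take values in $[0,1]$ and equal one on $[-\frac18,\frac18]^d$. For $\omega\in\{\pm1\}^n$, put
$$f_\omega(x)=a_n\sum_i\omega_i\zeta(q(x-x_i)),\qquad a_n=c_0n^{-\beta/d}.$$
The bumps have disjoint supports, so $\|f_\omega\|_{\mathcal H^\beta}\le1$ for a small constant $c_0$. For large $n$, $f_\omega$ equals $a_n\omega_i$ on the $i$-th cluster. It is supported in $[\frac12,3]^d$, which is disjoint from the bulk.

**Proposition 15.** Fix $A>0$, and put $\epsilon_n=a_n\eta/4$. For all large $n$, and for every bounded measurable $f_0$ supported in $[\frac12,3]^d$, there is $\omega$ such that
$$\|f_0+f_\omega-g\|_{L_2(\mu_n)}>\epsilon_n\quad\text{for all }g\in\Sigma(N,n^A).$$

*Proof.* Suppose that $g$ violates the inequality for some $\omega$, and put $\tilde g=g/a_n$. Its weights are still polynomially bounded, and
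$$\|\tilde g\|_{L_2(\mu^{\rm bulk})}\le\eta,\qquad\|\tilde g-(f_0+f_\omega)/a_n\|_{L_2(\mu^{\rm rare})}\le1/4.$$
The cubes $\lambda je_i+[-\lambda,\lambda]^d$ cover $\mathcal T_i$. Applying Lemma 11(b) in each cube, with $M$ large, gives
$$\|\tilde g\|_\lambda^2\le\lambda\sum_{i,j}\|\tilde g(\lambda je_i+\lambda\,\cdot)\|_{L_2([-1,1]^d)}^2\lesssim\eta^2.$$

Apply Lemma 14 with $K=\lceil n/T\rceil$ and a suitably enlarged $A$. By (12) and (13), its error tends to zero. So, for large $n$, the unit vector $f_\omega/a_n\in L_2(\mu^{\rm rare})$ lies within $1/2$ of a subspace spanned by $f_0$ and $O(K\log n)$ members of $\mathcal D$.

There are $\exp(O(K\log^2n))=e^{o(n)}$ such subspaces. Fix a $1/2$-net of the unit sphere of each. Together these nets have $e^{o(n)}$ elements. The projection of $f_\omega/a_n$ onto its subspace has norm at least $1/2$, so $\langle f_\omega/a_n,v\rangle\ge1/4$ for some net element $v$.

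For fixed $v$, this inner product has the form $\sum_i\omega_it_i$, and $\sum_it_i^2\le1/n$ by Cauchy–Schwarz. By Hoeffding's inequality, it is at least $1/4$ for at most a fraction $e^{-n/32}$ of the sign vectors. Thus only a fraction $e^{o(n)-n/32}<1$ of the sign vectors admit a violating $g$. ∎

**A single distribution and function.** We choose $n_l$ and $\omega_l$ recursively. Take $n_l\ge e^{l^2}$ so large that Proposition 15 holds with $A=l+1$ and that $a_{n_l}\le\epsilon_{n_j}/2$ for all $j<l$. Obtain $\omega_l$ from the proposition with $f_0=2^l\sum_{j<l}2^{-j}f_{\omega_j}$. Put
$$\mu=\sum_{l\ge1}2^{-l}\mu_{n_l},\qquad f=\sum_{l\ge1}2^{-l}f_{\omega_l}.$$
Then $f\in\mathcal H^\beta$ and $\mu$ has compact support. Applying (14) to the first $\lceil2\beta\log_2(1/r)\rceil$ components gives $\mathcal N_r(\mu,2r^{2\beta})\lesssim r^{-s}\log(1/r)$ for small $r$. Hence $\bar d_{2\beta}(\mu)\le s$.

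The terms of $f$ after the $l$-th sum to at most $2^{-l-1}\epsilon_{n_l}$ in the uniform norm. So every $g\in\Sigma(n_l^\theta,n_l^l)$ satisfies
$$\|f-g\|_{L_2(\mu)}>2^{-3l/2-1}\epsilon_{n_l}=n_l^{-\beta(s+d)/(sd)+o(1)}.$$
It follows that $\kappa(f,\mu)\ge\theta sd/(\beta(s+d))$. Letting $\theta$ increase to its upper limit gives $\kappa^*\ge\kappa_-$.

**The bound $s/\beta$.** This is the usual entropy argument. Let $\mu$ be a product of $d$ self-similar Cantor measures of dimension $s/d$, so that balls of radius $r$ centered on its support have mass $\asymp r^s$. Disjoint bumps and the Varshamov–Gilbert bound give $\exp(cr^{-s})$ functions in the unit ball of $\mathcal H^\beta$. They have uniform norm $O(r^\beta)$ and are pairwise at least $cr^\beta$ apart in $L_2(\mu)$.

For $s'<s$, discretizing the parameters gives a $cr^\beta/8$-net of $\Sigma(r^{-s'},r^{-A})$ in $L_2(\mu)$ whose logarithmic size is $O(r^{-s'}\log(1/r))$. So, for small $r$ and any $f_0$, the sum of $f_0$ and one of these functions is at distance at least $cr^\beta/4$ from that class. The same recursive summation, now with $\mu$ fixed, gives an $f$ with $\kappa(f,\mu)\ge s'/\beta$. Let $s'\uparrow s$. ∎

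### C.3 Proof of Corollary 8

The conditions in (b) and (c) are rearrangements of $\kappa_+\le s/\beta$ and $\kappa_->s/\beta$. Moreover, $\gamma+ms^2/d\ge k+\frac12$, because $ms\ge k+\frac12$.

For (a), we may assume $\beta\ge\gamma$ by (b). Since $s\ge2$, we have $\tilde\gamma-\gamma\le6\gamma/s$ and $\tilde\gamma\le4m$. Hence
$$\kappa_+-\kappa_-=\frac{sd}{\beta(s+d)}\cdot\frac{ms(\tilde\gamma-\gamma)+\tilde\gamma(\beta-\gamma)}{ms(ms+\tilde\gamma)}\le\frac{\tilde\gamma-\gamma}{m\beta}+\frac{\tilde\gamma}{m^2s}\le\frac{10}{ms}.$$
Finally, $\kappa_+-s/\beta\to(\beta-k-\frac12)/(m\beta)$ as $d\to\infty$. Together with (a), this gives (d). ∎

## D Supporting Result

The following is the lower restricted isometry bound for the trigonometric system.

**Lemma 16 (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31).** There is an absolute constant $C$ with the following property. Let $\Omega\subset\mathbb Z^d$ be finite, let $S\ge1$, and let $L\ge CS\log^4(2|\Omega|)$ be an integer. Then there are $v_1,\dots,v_L\in[-\pi,\pi]^d$ such that every trigonometric polynomial $P$ with at most $S$ frequencies, all in $\Omega$, satisfies
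$$(2\pi)^{-d}\int_{[-\pi,\pi]^d}|P|^2\le\frac2L\sum_{l=1}^L|P(v_l)|^2.$$
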